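\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\One}{\mathbf{1}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\hth}{\widehat\theta}
\newcommand{\Rp}{\mathcal R_p}
\newcommand{\Win}{\mathcal I}
\DeclareMathOperator{\logit}{logit}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\title{A Sharp Minimaxity Threshold for Ratio-Generated Priors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A ratio-generated prior is the law of $X/Y$, where $X$ is a $p$-variate
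numerator and $Y$ an independent scalar denominator. We ask how strongly
such a prior can concentrate at zero before its posterior mean, under a
Gaussian likelihood, becomes worse than the raw observation at some
signal. For horseshoe-type denominators and arbitrary spherically
symmetric numerators, the answer in high dimension depends on one number,
the slope $\rho$ of $\log P(\norm{X/Y}\le r)$ against $\log r$ at the
noise radius. Minimaxity has a sharp threshold at $\rho\sim\Rp$, where
$\Rp$ is the least risk at the origin of any minimax estimator, in units
of the noise variance. We determine $\Rp$ up to a factor $1+o(1)$; in
particular, $\Rp=(2/e)^{p/2}\exp\{-(\frac14+o(1))\sqrt{6p\log p}\}$.
Ratio priors at the threshold attain this least risk asymptotically,
although Stein's superharmonic condition fails for them. In fixed
dimension, the Cauchy/Cauchy and normal/Cauchy posterior means are minimax
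at all large global scales exactly when $p\ge5$.
\end{abstract}

\section{Introduction}

A shrinkage rule should remove noise when there is no signal and do no
harm when there is one. In the multivariate normal means model
\begin{equation}
D\mid\theta\sim N_p(\theta,\sigma^2I_p),\qquad
R(\theta,\delta)=E_\theta\norm{\delta(D)-\theta}^2,
\label{eq:model}
\end{equation}
the first aim asks that $R(0,\delta)$ be small. The second, in its strict
form, is minimaxity: $R(\theta,\delta)\le p\sigma^2$ for every $\theta$.

\citet{KDV} pursue the first aim with priors of the form
\begin{equation}
\Theta=X/Y,\qquad X\in\R^p,\quad Y\in\R,\quad X\text{ and }Y\text{ independent}.
\label{eq:ratio}
\end{equation}
They show how the denominator reproduces the spike and the tails of the
horseshoe \citep{CPS}, and that the latent coordinate
$\kappa_Y=Y^2/(1+Y^2)$ reproduces its U-shaped shrinkage law for every
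numerator. On the second aim, they prove that the risk of the posterior
mean tends to $p\sigma^2$ as $\norm\theta\to\infty$. This limit holds for
every value of the global scale, and it leaves moderate signals
unprotected: as the scale decreases, the posterior mean collapses to zero
and its maximum risk diverges. We therefore ask how much concentration at
zero a ratio prior can afford while remaining minimax, and whether some
numerators make better use of this allowance than others. They also show
that the numerator can change the relation between latent and effective
shrinkage, so one might expect it to matter here.

The closest results on minimaxity concern Gaussian numerators. Spherically
symmetric proper Bayes minimax rules exist exactly when $p\ge5$
\citep{Straw71,Straw72}, and large classes of them were found by
\citet{FSW98} and \citet{Mar98}. For the normal/Cauchy prior with global
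scale $\tau=\sigma$, \citet{PS} observed minimaxity numerically and
\citet{MM24} proved it for $p\ge7$. Other U-shaped laws are treated by
\citet{MM23,MM24}, and spherically symmetric priors beyond normal mixtures
by \citet{FSW25}. The conditions in these papers are sufficient ones, and
they make the unbiased risk estimate of \citet{Stein} at most $p\sigma^2$
everywhere. Minimizing the risk at a point under a bound on the maximum
risk is a problem that goes back to \citet{HL} and \citet{Bickel}.
\citet{Hansen} found the least achievable risk among the minimax rules
that satisfy the sufficient conditions of \citet{EM}, which again rest on
the unbiased risk estimate.

Our first result is an exact risk formula in which, for a Cauchy
denominator, $E(\kappa_Y\mid D)$ is the only correction to
$\norm\theta^2-E_\theta\norm{\hth}^2$. It extends an identity of
\citet{GY} from power priors to ratio priors with any numerator.

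Second, we show that a Cauchy denominator gives a minimax posterior mean
at all large global scales in every dimension $p\ge5$, for essentially
any spherically symmetric numerator. The dimension cannot be lowered.

Third, and principally, we locate the boundary of minimaxity as
$p\to\infty$, with its exact constant and uniformly over numerators. For
the normal/Cauchy prior, the scale $\tau=\sigma$ can be replaced by an
explicit exponentially small scale, and by nothing asymptotically smaller.

Fourth, we find the least risk at the origin over \emph{all} minimax
estimators, up to a factor $1+o(1)$. It is smaller, by a factor
$\exp\{-(\frac14+o(1))\sqrt{6p\log p}\}$, than the risk of any radial rule
certified by the unbiased risk estimate. Every ratio prior at the boundary
attains it, so asymptotically no numerator is better than another.

Section~\ref{sec:identity} gives the risk formula, Section~\ref{sec:fixed}
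treats fixed dimension, and Section~\ref{sec:sharp} states the threshold.
Examples follow in Section~\ref{sec:examples} and a discussion in
Section~\ref{sec:discussion}. The longer proofs are in the Appendix.

\section{The Latent Coordinate and the Risk}
\label{sec:identity}

Throughout, $X$ is centrally symmetric and $P(X=0)=0$. We may then take
$Y>0$. Let $q$ be its density, and write $yq(y)=e^{-V(\log y)}$, so that
$e^{-V}$ is the density of $\log Y$. The posterior mean is
$\hth(d)=E(\Theta\mid D=d)$.

\begin{definition}[Regular denominator]
The denominator is \emph{regular}, with constants $B<2$ and $K<\infty$, if
$V$ is twice continuously differentiable, $|V'|\le B$ and $|V''|\le K$.
\end{definition}

For the family $\kappa_Y\sim{\rm Beta}(\beta/2,\alpha/2)$, which has origin
index $\alpha$ and tail index $\beta$,
$$
V'(\log Y)=(\alpha+\beta)\kappa_Y-\beta .
$$
Regularity then means $\max(\alpha,\beta)<2$, which is exactly the
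U-shaped range. The Cauchy denominator, $\alpha=\beta=1$, has $V'=\tanh$
and $B=1$. The log-Cauchy denominator is also regular, as are Student and
double Pareto denominators with index below two.

\begin{theorem}[Risk identity]
\label{thm:identity}
Let the denominator be regular, and put $\gamma(d)=E\{V'(\log Y)\mid D=d\}$.
Then $E\{\Theta^\top(\Theta-d)\mid D=d\}=\sigma^2\gamma(d)$, and
\begin{equation}
R(\theta,\hth)=\norm\theta^2-E_\theta\norm{\hth(D)}^2+2\sigma^2E_\theta\gamma(D).
\label{eq:identity}
\end{equation}
For a Cauchy denominator, $\gamma(d)=2E(\kappa_Y\mid D=d)-1$.
\end{theorem}

\begin{proof}
Take $\sigma=1$ and write $\Theta=e^{-t}X$. For fixed $X$, the likelihood
$\Lambda(t)=\exp(\Theta^\top d-\norm\Theta^2/2)$ and its derivative
$\Lambda'=\Theta^\top(\Theta-d)\Lambda$ are bounded. Hence
$\int\Lambda'e^{-V}=\int\Lambda V'e^{-V}$, and averaging over $X$ proves
the first claim. The Jacobian of $\hth$ is the posterior covariance, so
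\begin{equation}
\operatorname{div}\hth=d^\top\hth+\gamma-\norm{\hth}^2.
\label{eq:div}
\end{equation}
The marginal density of $D$ is at least a constant times $e^{-\norm d^2}$.
Jensen's inequality, applied to $E(e^{\norm{\Theta-d}^2/2}\mid d)$, then
shows that posterior second moments grow at most quadratically. Stein's
lemma therefore applies, and with \eqref{eq:div} it gives
$E_\theta(\theta^\top\hth)=E_\theta(\norm{\hth}^2-\gamma)$. Expanding the
square yields \eqref{eq:identity}.
\end{proof}

The improper prior $\norm\theta^{\alpha-p}$ corresponds formally to
$V'\equiv\alpha$, and in that case \eqref{eq:identity} is Lemma~2 of
\citet{GY}. For a ratio prior, $|\gamma|\le B$ whatever the numerator and
the dimension. Up to an error of $2B\sigma^2$, minimaxity thus requires
only that $E_\theta\norm{\hth}^2\ge\norm\theta^2-p\sigma^2$.

\section{Minimaxity in Fixed Dimension}
\label{sec:fixed}

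From now on $X$ is spherically symmetric, and in all derivations $\sigma=1$
and $p\ge2$. Put $n=p/2$ and $x=\norm d^2/2$, and write
$$
\hth(d)=a(x)d,\qquad A(x)=\norm{\hth(d)}^2=2xa^2,\qquad b(x)=\gamma(d)/2 .
$$
Thus $1-a$ is the effective shrinkage. The function $A$ is increasing,
because the Jacobian of $\hth$ is a covariance matrix. Equations
\eqref{eq:div} and \eqref{eq:identity} become
\begin{gather}
xa'+xa^2+(n-x)a=b,\label{eq:riccati}\\
R(\theta,\hth)=p-2E_\theta F,\qquad F(x)=p-2b-x(1-a^2).\label{eq:F}
\end{gather}
The inequality $F\ge0$ is Stein's condition that the square root of the
marginal density be superharmonic. Let $\mu=n-b$. At a zero of $F$ we have
$x(1-a^2)=2\mu$, and \eqref{eq:riccati} gives
\begin{equation}
xa'=(1-a)\Big(b+\frac{\mu a}{1+a}\Big),\qquad
\frac{F'}{1-a}=\frac{2\mu a^2}{1+a}+2ab-(1+a)\Big(1+\frac{xb'}{\mu}\Big).
\label{eq:zero}
\end{equation}
A positive function cannot have a positive derivative at its first zero.
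To keep $F$ positive, we therefore need an upper bound on $b'$.

The bound comes from the Poisson representation of the noncentral
chi-square law. Given $(X,Y)$, let $J$ be Poisson with mean
$W=\norm\Theta^2/2$, and given $J=j$ let $\norm D^2/2$ have density
$g_j(x)=x^{n+j-1}e^{-x}/\Gamma(n+j)$. Define
$$
\pi_j=P(J=j),\qquad b_j=\tfrac12E\{V'(\log Y)\mid J=j\},\qquad
M(x)=\sum_{j\ge0}\frac{\pi_jx^j}{(n)_j},
$$
where $(n)_j$ is the rising factorial, and let $E_x$ denote expectation
given $\norm D^2/2=x$. Since $M$ is the marginal density of $D$ divided by
the standard normal density,
\begin{equation}
a=M'/M,\qquad xa=E_xJ,\qquad b=E_xb_J,\qquad xb'=\Cov_x(J,b_J).
\label{eq:poisson}
\end{equation}

\begin{lemma}[Poisson weights]
\label{lem:poisson}
For a regular denominator, $(j+1)\pi_{j+1}=(j+b_j)\pi_j$, $0<a<1$, and
$xb'\le C(1+xa'/a)$, where $C$ depends only on $B$ and $K$. For a Cauchy
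denominator one may take $C=2$, and
$v_j=b_j+\frac12=E(\kappa_Y\mid J=j)$ satisfies
\begin{equation}
|v_{j+1}-v_j|\le v_j(1-v_j)/(j+b_j).
\label{eq:vstep}
\end{equation}
\end{lemma}

The proof is in Appendix~\ref{app:poisson}. The lemma allows minimaxity to
be certified by evaluating the posterior mean at a single point.

\begin{proposition}[One-point criterion]
\label{prop:onepoint}
For a regular denominator there are $A_0$ and $p_0$, depending only on $B$
and $K$, such that for $p\ge p_0$ the conditions $F(x_0)>0$ and
$A(x_0)\ge A_0$ imply $F>0$ on $[x_0,\infty)$. For a Cauchy denominator and
$p\ge34$, the posterior mean is minimax whenever
$$
\norm{\hth(d)}\ge4\sigma\quad\text{at}\quad\norm d^2=2(p-1)\sigma^2 .
$$
\end{proposition}

\begin{proof}
At a zero of $F$, Lemma~\ref{lem:poisson} and \eqref{eq:zero} give
$$
\frac{F'}{1-a}\ge\Big(1-\frac{2C}{A}\Big)\Big(\frac{2\mu a^2}{1+a}+2ab\Big)
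-2\Big(1+\frac C\mu\Big).
$$
Here $2ab\ge-B$. The cases $a\le\frac12$ and $a>\frac12$ show that
$2\mu a^2/(1+a)=A(1-a)/2\ge\min(A/4,\mu/3)$. The right side is therefore
positive when $A$ and $\mu$ are large. As $A$ is increasing, $F$ has no
first zero beyond $x_0$. For $B=1$ and $C=2$ it suffices that $A\ge16$ and
$\mu>16$, and $F>0$ on $[0,p-1]$ by \eqref{eq:F}.
\end{proof}

A finer use of \eqref{eq:zero} reaches the lowest possible dimension.

\begin{theorem}[Dimension five]
\label{thm:five}
Let $Y$ be standard Cauchy and $X=\tau Z$, where $Z$ is spherically
symmetric. If $p\ge5$ and $E\norm Z^{-1}<\infty$, then $\hth$ is minimax
for all sufficiently large $\tau$. If $p\le4$, it is minimax for no $\tau$.
\end{theorem}

The moment condition holds whenever $Z$ has a density bounded near zero,
so the Cauchy/Cauchy and normal/Cauchy priors are covered. The negative
statement is the nonexistence theorem of \citet{Straw72}, together with
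the admissibility of $D$ for $p\le2$. The positive statement is proved in
Appendix~\ref{app:five}. When $p=5$, the constant terms in \eqref{eq:zero}
cancel at infinity, and the sign is decided by the size of the latent
shrinkage $E(\kappa_Y\mid d)$ relative to the effective shrinkage $1-a$.

\section{The Sharp Threshold}
\label{sec:sharp}

The results so far keep $F$ nonnegative, which is more than minimaxity
requires. To describe the true boundary, we need a measure of
concentration and a benchmark.

\begin{definition}[Effective origin index]
The \emph{effective origin index} of the prior is
$$
\rho=\frac{d\log P(\norm\Theta\le r)}{d\log r}\bigg|_{r=\sigma\sqrt p}.
$$
\end{definition}

The origin index $\alpha$ describes the same slope as $r\downarrow0$,
whereas $\rho$ evaluates it at the typical length of the noise. The
benchmark involves no prior:
$$
\Rp=\sigma^{-2}\inf\big\{R(0,\delta):\ R(\theta,\delta)\le p\sigma^2
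\text{ for all }\theta\in\R^p\big\}.
$$
Let $\phi$ and $\bar\Phi$ be the standard normal density and survival
function. For $p>48\pi$ set
$$
z_p=\sqrt{\log\frac{p}{48\pi}},\qquad
\xi_p=z_p+\frac{\bar\Phi(z_p)}{\phi(z_p)} .
$$

\begin{theorem}[Least risk at the origin]
\label{thm:least}
As $p\to\infty$,
\begin{equation}
\Rp\sim\sqrt{12}\,\Big(\frac2e\Big)^{p/2}
\exp\Big\{-\frac{\sqrt{6p}}4\,\xi_p-\frac7{72}z_p^2-\frac{41}{18}\Big\}.
\label{eq:least}
\end{equation}
\end{theorem}

\begin{theorem}[Sharp minimaxity threshold]
\label{thm:threshold}
Fix $B<2$, $K<\infty$ and $0<\varepsilon<1$. There is $p_1$ such that the
following hold for all $p\ge p_1$, all regular denominators with these
constants, and all spherically symmetric numerators.
\begin{enumerate}
\item[(i)] If $\rho\ge(1+\varepsilon)\Rp$, then $\hth$ is minimax.
\item[(ii)] If $\rho\le(1-\varepsilon)\Rp$, then $\hth$ is not minimax.
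\item[(iii)] If $\varepsilon\le\rho/\Rp\le1/\varepsilon$, then
$|R(0,\hth)/(\sigma^2\rho)-1|\le\varepsilon$.
\end{enumerate}
\end{theorem}

The numerator may depend on $p$ and needs neither moments nor a density.
Parts (i) and (iii) say that every ratio prior just above the threshold
gives a minimax rule whose risk at the origin is asymptotically the best
possible. These rules are proper Bayes, and hence admissible.

The mechanism is as follows. For small $\rho$, the posterior mean is nearly
zero until $S=\norm D^2$ reaches some level $T$, and it is close to
$(1-p/S)D$ afterwards. The estimate zero is acceptable up to
$\norm\theta^2=p$, where $S$ has mean $2p$ and variance $6p$. At
$\norm\theta^2=p+h$ with $h=o(p)$, identity \eqref{eq:identity} requires
roughly that
$$
\frac p2\,\bar\Phi\Big(\frac{T-2p-h}{\sqrt{6p}}\Big)\ge h .
$$
The largest $T$ for which this holds at every such $h$ is about
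$2p+\sqrt{6p}\,\xi_p$, and the central chi-square density at that level
produces \eqref{eq:least}. The matching lower bound uses a prior supported
on the origin and one sphere. The constants require $T$ to within $o(1)$;
the proofs are in Appendices~\ref{app:slab}--\ref{app:main}.

\begin{remark}[The unbiased risk estimate cannot reach the threshold]
For any rule $\delta(d)=a(x)d$ with $a$ absolutely continuous, the unbiased
estimate of $R-p$ is $2x(1-a)^2-2p(1-a)+4xa'$. If it is nonpositive on
$[p+1,p+2]$, then $a'\le|a|-1/(2x)$ there. Integration against a tent
function gives $\int_{p+1}^{p+2}|a|\ge c/p$, and the Cauchy--Schwarz
inequality gives $R(0,\delta)\ge c'p^{-3/2}(2/e)^{p/2}$, with absolute
constants $c,c'>0$. This bound applies to the class studied by
\citet{Hansen}, and it exceeds $\Rp$ by the factor
$\exp\{(\frac14+o(1))\sqrt{6p\log p}\}$. In particular, for ratio priors
near the threshold, the square root of the marginal is not superharmonic.
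\end{remark}

\section{Representative Priors and Their Critical Scales}
\label{sec:examples}

For a Gaussian numerator, $\rho$ reduces to a hazard rate of the
denominator. This makes the threshold explicit for the main examples of
\citet{KDV}.

\begin{corollary}[Critical scales]
If $X\sim N_p(0,\tau^2I_p)$ and the denominator is regular, then
$\rho\sim\mathcal H(\tau/\sigma)$ as $p\to\infty$, uniformly in $\tau$ and
in the denominator, where $\mathcal H(y)=yq(y)/P(Y>y)$. The priors in
Table~\ref{tab:critical} have the minimax ranges shown there.
\end{corollary}

\begin{table}[htb]
\centering\small
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{@{}lll@{}}
\toprule
Numerator & Denominator & Minimax range\\
\midrule
$N_p(0,\tau^2I_p)$ & Cauchy & $\tau/\sigma\gtrsim(\pi/2)\Rp$\\
Spherical Cauchy, scale $\tau$ & Cauchy &
$\tau/\sigma\gtrsim(\pi/2)^{3/2}\Rp/\log(1/\Rp)$\\
$N_p(0,\sigma^2I_p)$ & $\kappa_Y\sim{\rm Beta}(\beta/2,\alpha/2)$ &
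$\alpha\gtrsim2^{\beta/2}\Rp$\\
$N_p(0,\tau^2I_p)$ & log-Cauchy &
$-(\pi\Rp)^{-1/2}\lesssim\log(\tau/\sigma)\lesssim1/\Rp$\\
\bottomrule
\end{tabular}
\caption{Minimax ranges as $p\to\infty$. Each endpoint is sharp up to a
factor $1+o(1)$. In the third row, $0<\beta<2$ is fixed and $0<\alpha\le1$.}
\label{tab:critical}
\end{table}

\begin{proof}
With $U=\norm X/(\sigma\sqrt p)$ we have $\rho=E\{Uq(U)\}/P(Y\ge U)$. The
logarithms of $yq(y)$ and $P(Y>y)$ are both $2$-Lipschitz in $\log y$. The
first claim follows because $\chi_p^2/p$ and its reciprocal tend to one in
$L^1$. For a Cauchy denominator, $\mathcal H(y)\sim2y/\pi$ at zero and
$\mathcal H(\infty)=1$.

The Cauchy/Cauchy prior can be written with a Gaussian numerator and
denominator $Y|N|$, where $N\sim N(0,1)$. This product inherits the
Lipschitz bound and has density $(2/\pi)E\{|N|/(N^2+y^2)\}$. Thus
$\mathcal H(y)\sim(2/\pi)^{3/2}y\log(1/y)$ at zero and
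$\mathcal H(\infty)=1$. In the third row,
$\mathcal H(1)\sim2^{-\beta/2}\alpha$ as $\alpha\downarrow0$. In the
fourth, $1/\mathcal H(e^t)=(1+t^2)(\pi/2-\arctan t)$. All these functions
are positive, continuous and free of $p$, so the ranges follow from
Theorem~\ref{thm:threshold}.
\end{proof}

In the third row, the conditions of \citet{Mar98} and \citet{MM24} keep
$\alpha$ bounded away from zero, while the true boundary is exponentially
small. The log-Cauchy prior tolerates a doubly exponentially small scale,
but it also loses minimaxity when the scale is extremely large.

\section{Discussion and Conclusions}
\label{sec:discussion}

The latent coordinate need not measure posterior shrinkage, but it enters
the risk in the same way for every numerator. In high dimension, the
numerator affects minimaxity only through the effective origin index. A
ratio prior remains minimax until its risk at the origin reaches a level
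that no minimax estimator can improve asymptotically.

Theorems~\ref{thm:least} and~\ref{thm:threshold} are asymptotic. The proof
discards terms of relative order $1/\log p$, so \eqref{eq:least} should not
be used as a numerical formula for small blocks. For $p\ge34$,
Proposition~\ref{prop:onepoint} gives an explicit but conservative check.
We have not determined the exact set of minimax scales for fixed $p$.
Theorem~\ref{thm:identity} covers elliptical numerators, but the other
results use spherical symmetry, and all of them concern a single
denominator shared by the coordinates.

\section*{Appendix}
\renewcommand{\thesubsection}{A.\arabic{subsection}}
\setcounter{subsection}{0}

\subsection{Proof of Lemma~\ref{lem:poisson}}
\label{app:poisson}

\begin{proof}
As a function of $t=\log Y$, the likelihood $\Lambda=W^je^{-W}$ satisfies
$\Lambda'=2(W-j)\Lambda$ and $\Lambda''=4\{(W-j)^2-W\}\Lambda$. Integration
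by parts against $e^{-V}$ gives
$$
E(W\mid J=j)=j+b_j,\qquad
E\{(W-j)^2-W\mid J=j\}=e_j:=\tfrac14E(V'^2-V''\mid J=j).
$$
Since $E(W\mid J=j)=(j+1)\pi_{j+1}/\pi_j$, the recursion follows. It gives
$a=M'/M=E_x\{(J+b_J)/(n+J)\}\in(0,1)$. Since
$E(W^2\mid J=j)=(j+b_j)(j+1+b_{j+1})$, the second identity reads
\begin{equation}
(j+b_j)(b_{j+1}-b_j)=e_j-b_j^2.
\label{eq:bstep}
\end{equation}
For a Cauchy denominator $V''=1-V'^2$, so
$2b_j^2-\frac14\le e_j\le\frac14$. This proves \eqref{eq:vstep}.

We next show that
\begin{equation}
(j-i)(b_j-b_i)\le C(\sqrt j-\sqrt i)^2,\qquad 0\le i<j.
\label{eq:chord}
\end{equation}
By \eqref{eq:bstep}, $b_{l+1}-b_l\le K'/l$ for $l\ge1$, with
$K'=(1+K/4)/(1-B/2)$. Using this when $i>j/2$, and $|b_l|<1$ otherwise, we
get $b_j-b_i\le\max(4,2K')(j-i)/j$. As $(j-i)^2/j\le4(\sqrt j-\sqrt i)^2$,
\eqref{eq:chord} follows.

In the Cauchy case, \eqref{eq:chord} with $C=2$ is clear for $i=0$. For
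$l\ge1$, \eqref{eq:vstep} gives
$$
v_{l+1}\le v_l\,\frac{l+1/2}{l+b_l},\qquad
1-v_{l+1}\ge(1-v_l)\,\frac{l-1/2}{l+b_l}.
$$
For $1\le i<j$, the odds of $v_j$ are therefore at most
$r=(j-\frac12)/(i-\frac12)$ times those of $v_i$. Hence
$v_j-v_i\le(\sqrt r-1)/(\sqrt r+1)\le2(j-i)/(\sqrt j+\sqrt i)^2$, which is
\eqref{eq:chord} with $C=2$.

Apply \eqref{eq:chord} to two independent copies of $J$ given $x$. Then
$$
\Cov_x(J,b_J)\le C\Var_x\sqrt J\le C\,E_x(\sqrt J-\sqrt{E_xJ})^2
\le C\,\frac{\Var_xJ}{E_xJ}.
$$
Finally, $E_xJ=xa$ and $\Var_xJ=x(xa)'$, so the last ratio is $1+xa'/a$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:five}}
\label{app:five}

\begin{proof}
Fix $p\ge5$. We show that $F>0$ everywhere when $\tau$ is large.

\emph{Step 1: the limit $\tau\to\infty$.} The density of $\norm\Theta$ at
$r$, multiplied by $\tau$, is
$(2/\pi)E\{\tau^2\norm Z/(r^2+\tau^2\norm Z^2)\}$. It increases to
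$(2/\pi)E\norm Z^{-1}$. Hence the coefficients of $\tau M$ increase to
those of a constant multiple of
$$
M_\infty(x)=\sum_{j\ge0}c_j,\qquad c_j=\frac{(1/2)_j\,x^j}{(n)_j\,j!}.
$$
It follows that $v_j\to1$ for each $j$, and that $F$ converges locally
uniformly to the function $F_\infty$ obtained from $a=M_\infty'/M_\infty$
and $b\equiv\frac12$.

\emph{Step 2: positivity of $F_\infty$.} Comparing coefficients gives
$x(M_\infty-M_\infty')=(p-1)\sum_jc_j\,j/(2j-1)$. We bound this by
truncating the series, as in \citet{MM24}. Put $t=x/n$. For $n\ge5/2$ we
have $n^4/(n)_4\ge0.18$ and $n^5/(n)_5\ge0.069$. Dropping the positive
terms with $j>5$,
$$
\sum_{j\ge0}c_j\Big(\frac35-\frac j{2j-1}\Big)
\ge0.6-(0.2t-0.00075t^5)-(0.025t^2-0.0014t^4).
$$
The two brackets are at most $0.44$ and $0.12$ on $t\ge0$, so the sum is
positive. Thus $x(1-a)<\frac35(p-1)$. At a zero of $F_\infty$ we have
$x(1-a^2)=p-1$, so $a>2/3$, and \eqref{eq:zero} gives
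$$
\frac{F_\infty'}{1-a}=\frac{(p-1)a^2}{1+a}-1>\frac{16}{15}-1>0 .
$$
Since $F_\infty(0)>0$, there is no zero.

\emph{Step 3: large $x$.} In this step $x\to\infty$, uniformly over priors
with $v_0,v_1,v_2\ge3/4$. By \eqref{eq:vstep}, $(j-\frac32)v_j$ is
nondecreasing for $j\ge2$, so $v_j\ge3/(8j)$. The law of $J$ given $x$ is
the Poisson$(x)$ law reweighted by $j!\pi_j/(n)_j$. Successive weights have
ratio $(j+b_j)/(n+j)$, which is at most one, bounded away from zero, and
equal to $1+O(1/j)$.

Relative to the weight at $\lfloor x\rfloor$, all weights are therefore
bounded by a power of $x$, and those with $|j-x|\le x^{2/3}$ tend to one.
By Poisson tail bounds, the other values of $j$ contribute less than any
power of $1/x$ to the first two moments. In the central range,
$v_j\sim v_{\lfloor x\rfloor}$ by \eqref{eq:vstep}. With $v=b+\frac12$ we
conclude that $v\sim v_{\lfloor x\rfloor}$ and $\Var_xJ\sim x$. If $J'$ is
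an independent copy of $J$, then \eqref{eq:vstep} also gives
$$
xb'=\tfrac12E_x(J-J')(v_J-v_{J'})\le v\{1-v+o(1)\}.
$$
At a zero of $F$ we have $1-a=O(1/x)$ and $\mu\ge3-v$, so \eqref{eq:zero}
yields
\begin{equation}
\frac{F'}{1-a}\ge n-\frac52+v-\frac{2v\{1-v+o(1)\}}{3-v}-O(1/x)
\ge\frac v4-\frac{C_p}x
\label{eq:far}
\end{equation}
for $x\ge x_p$. The constants $C_p$ and $x_p$ depend only on $p$.

\emph{Step 4: conclusion.} Take a large integer $j_0>\max(x_p,8C_p)$. For
large $\tau$, Steps 1 and 2 give $F>0$ on $[0,j_0]$ and $v_j\ge3/4$ for
$j\le j_0$. Monotonicity of $(j-\frac32)v_j$ then gives $xv\ge j_0/2$ for
all $x\ge j_0$. By \eqref{eq:far}, $F$ has no first zero.
\end{proof}

\subsection{The posterior mean in high dimension}
\label{app:slab}

In the rest of the Appendix $p\to\infty$, and all estimates are uniform
over the priors of Theorem~\ref{thm:threshold}. Let $S=\norm D^2$ and
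$s=2x$, and let $f_p$ be the $\chi_p^2$ density. Define
$$
\Win=[2p-\sqrt p\log p,\ 2p+\sqrt p\log p],\qquad w(s)=P(J\ge1\mid S=s).
$$
The function $w$ is increasing. Let $\ell(r)=E\exp\{-V(\log(\norm X/r))\}$
be the density of $\log\norm\Theta$ at $\log r$, and put
$\ell_0=\ell(\sqrt p)$. For every numerator, regularity gives
\begin{equation}
\min(r^2/p,\,p/r^2)\le\ell(r)/\ell_0\le\max(r^2/p,\,p/r^2).
\label{eq:lip}
\end{equation}

\begin{lemma}[Reduction to a switching rule]
\label{lem:slab}
\leavevmode
\begin{enumerate}
\item[(a)] For $3p/2\le s\le3p$, $(\logit w)'(s)=(s-p)/(2s)+o(1)$ and
$$
A-2\gamma=w^2\{(s-p)^2/s+O(p^{1/4})\}+O(p^{-1/4}).
$$
\item[(b)] For $s\in\Win$, $w/(1-w)\sim\ell_0/\{2p\pi_0f_p(s)\}$ and
$\sum_j2j\pi_jg_j(x)\sim\ell_0$. For $s\le2p$, this sum is $O(p^2\ell_0)$.
\item[(c)] $\ell_0/\pi_0\ge\{1-o(1)\}\rho$, and $\ell_0/\pi_0\sim\rho$ if
$\rho\le p^{-3}$.
\end{enumerate}
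\end{lemma}

\begin{proof}
(a) Let $j_x=\lfloor x-n\rfloor$, which is of order $p$. We have
$g_{j+1}/g_j=x/(n+j)$ and
$$
\sum_{j\ge1}g_j=P(\chi_p^2\le s)=1-o(1),\qquad
\sum_{j\ge1}(j-1+n-x)g_j=xg_0=o(1).
$$
The ratio formula shows that the terms with $|j-j_x|>\sqrt p\log p$
contribute less than any power of $1/p$ to $\sum(p+j)g_j$. By
Lemma~\ref{lem:poisson}, $(j-B/2)/(j+1)\le\pi_{j+1}/\pi_j\le1$. Therefore
$\pi_j/\pi_{j_x}=O(p^2)$ for all $j\ge1$, where we use $B<2$, and
$\pi_j/\pi_{j_x}=1+O(p^{-1/2}\log p)$ for $|j-j_x|\le\sqrt p\log p$. Hence
$$
\sum_{j\ge1}\pi_jg_j\sim\pi_{j_x},\qquad
xa_1:=E_x(J\mid J\ge1)=x-n+O(\log^2p).
$$
Now $a=wa_1$ and $(\logit w)'(s)=a_1/2$, so
$A=w^2\{(s-p)^2/s+O(\log^2p)\}$. Since $b_0=\pi_1/\pi_0$, we have
$b_0P_x(J=0)=(n/x)P_x(J=1)\le w$. It follows that
$|2\gamma|=4|E_xb_J|\le8w\le p^{1/4}w^2+16p^{-1/4}$.

(b) A change of variables gives $2j\pi_j=E\ell(\chi_{2j})$ for $j\ge1$. By
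\eqref{eq:lip}, this is $\ell_0\{1+o(1)\}$ when $j\sim n$. Thus
$\sum_{j\ge1}\pi_jg_j\sim\ell_0/p$ on $\Win$. The first two claims follow
from $g_0(x)=2f_p(s)$ and $xa_1\sim n$. The last follows from
$\pi_j=O(p^2\pi_{\lfloor n\rfloor})=O(p\ell_0)$ for $j\ge1$ and
$\sum jg_j\le x$.

(c) Let $P_0=P(\norm\Theta\le\sqrt p)$, so that $\rho=\ell_0/P_0$. By
\eqref{eq:lip}, $\rho\le2$, and $\pi_0=Ee^{-\norm\Theta^2/2}$ satisfies
$$
e^{-1/(2p)}(P_0-p^2\ell_0/2)\le\pi_0\le P_0+\ell_0e^{-p/2}.
$$
For the lower bound we kept only the event $\norm\Theta\le p^{-1/2}$.
\end{proof}

\subsection{The critical switching level}
\label{app:window}

Set
$$
\nu=\sqrt{6p},\qquad k_p=\tfrac89z_p^2+\tfrac{55}9,\qquad
T_p=2p+\nu\xi_p+k_p,\qquad \rho_p=2pf_p(T_p).
$$
For $2p+t\in\Win$, Stirling's formula gives
\begin{equation}
2pf_p(2p+t)\sim\sqrt{\frac p{4\pi}}\Big(\frac2e\Big)^{p/2}
\exp\Big(-\frac t4-\frac{t^2}{16p}\Big).
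\label{eq:stirling}
\end{equation}
Since $\xi_p^2=z_p^2+2+o(1)$ and $p/(4\pi)=12e^{z_p^2}$, it follows that
$\rho_p$ is asymptotic to the right side of \eqref{eq:least}. The next
lemma serves for both the ratio priors and the lower bound.

\begin{lemma}[Gain near the critical level]
\label{lem:window}
Fix $\eta\in\R$ and let $T=T_p+\eta$. Let $u:\Win\to(0,1)$ satisfy
$u(T)=\frac12$ and $(\logit u)'\to\frac14$ uniformly. Let $(U,c)$ be either
$(u^2,\frac34)$ or $(2u-u^2,\frac1{12})$. For $-4\le h\le h_1:=T-2p-\nu$
and $\norm\theta^2=p+h$, put
$$
G(h)=E_\theta\Big[U(S)\Big\{\frac p2+\frac{3h}4+c(S-2p-h)+O(p^{1/4})\Big\};
\ S\in\Win\Big].
$$
Then $G(h)-h\ge-\eta+o(1)$ uniformly in $h$, with equality at
$h_*=T-2p-\nu z_p$. Moreover, $G(h_1)\sim\bar\Phi(1)p/2$.
\end{lemma}

\begin{proof}
\emph{Step 1: the density of $S$.} The first three cumulants of $S$ are
$2p+h$, $6p+4h$ and $32p+24h$, and $h=O(\sqrt{p\log p})$. In law, $S$ is a
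sum of $p$ independent copies of $(N+\sqrt{1+h/p})^2$, with $N\sim N(0,1)$.
These summands have uniformly bounded moments, and characteristic
functions bounded in modulus by $(1+4t^2)^{-1/4}$. The Edgeworth expansion
for densities \citep[Section XVI.2]{Feller}, with two correction terms and
remainder $O(p^{-3/2})$, therefore holds uniformly in $h$. After
rescaling, $\zeta=(S-2p-h)/\nu$ has density
$$
\phi(\zeta)\Big\{1+\frac{2h}{\nu^2}(\zeta^2-1)+\frac8{9\nu}(\zeta^3-3\zeta)
+O\Big(\frac{\log^6p}p\Big)\Big\}+O(p^{-3/2}),\qquad S\in\Win .
$$

\emph{Step 2: a sharp switch.} Put $z=(T-2p-h)/\nu\ge1$. By the definition
of $z_p$,
$$
\omega(z):=\frac{\phi(z)}{\phi(z_p)}=\frac{p\phi(z)}{2\nu}=\frac{\nu\phi(z)}{12}.
$$
If $U$ is replaced by $\One\{S>T\}$, integration of the density, with
$\bar\Phi(z)\le\phi(z)$ for the error terms, gives
$$
\frac p2\bar\Phi(z)+\omega(z)\Big\{\frac{2hz}\nu+\frac89(z^2-1)
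+\frac{9h\bar\Phi(z)}{\nu\phi(z)}+12c+o(1)\Big\}+o(1).
$$

\emph{Step 3: the smooth switch.} On $\Win$ we have
$|U(s)-\One\{s>T\}|\le2e^{-|s-T|/5}$, so only $|s-T|\le\log^2p$ matters for
the difference. There, the braces in the definition of $G$ times the
density of $S$ equal $\omega(z)\{1+o(1)\}+O(1/p)$. Also
$u(T+t)\to(1+e^{-t/4})^{-1}$. By dominated convergence,
$\int_\Win(u-\One\{s>T\})\to0$ and $\int_\Win u(1-u)\to4$. The constant
$12c$ thus becomes $9-4$ in the first case and $1+4$ in the second. In both
cases,
$$
G(h)=\frac p2\bar\Phi(z)+\omega(z)k(h)+o(1),\qquad
k(h)=\frac{2hz}\nu+\frac89(z^2-1)+\frac{9h\bar\Phi(z)}{\nu\phi(z)}+5+o(1).
$$
Note that $k(h)>0$. Taking $z=1$ proves the claim about $h_1$.

\emph{Step 4: minimization.} Since $h=\nu\xi_p+k_p+\eta-\nu z$,
$$
G(h)-h=\Delta(z)+\omega(z)k(h)-k_p-\eta+o(1),\qquad
\Delta(z)=\frac p2\bar\Phi(z)+\nu z-\nu\xi_p .
$$
Here $\Delta(z_p)=0$ and $\Delta'=\nu(1-\omega)$, so $\Delta\ge0$ on
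$[1,\infty)$. If $|z-z_p|>p^{-1/5}$, then $\Delta(z)\ge\nu p^{-2/5}/4$,
which dominates $k_p$. Otherwise $\omega(z)=1+O(p^{-1/6})$ and
$h/\nu=\bar\Phi(z_p)/\phi(z_p)+O(p^{-1/5})\sim1/z_p$. In that case
$$
\omega(z)k(h)=2+\tfrac89(z_p^2-1)+5+o(1)=k_p+o(1).
$$
This proves the inequality, and equality at $z=z_p$.
\end{proof}

For $h$ in this range, a Chernoff bound gives
$E_\theta(S+p;\,S\notin\Win)=o(1)$. We use this below to discard the
complement of $\Win$.

\subsection{Proof of Theorems~\ref{thm:least} and~\ref{thm:threshold}}
\label{app:main}

\begin{proof}
Steps 1--3 prove Theorem~\ref{thm:threshold} with $\rho_p$ in place of
$\Rp$. Steps 4 and 5 show that $\Rp\sim\rho_p$. Write $\norm\theta^2=p+h$,
so that by \eqref{eq:identity}
\begin{equation}
R(\theta,\hth)-p=h-E_\theta(A-2\gamma),\qquad 0\le A\le S,\quad|\gamma|<2.
\label{eq:excess}
\end{equation}
Given $T=T_p+\eta$, define $u$ by $\logit u=\logit w-\logit w(T)$. By
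Lemma~\ref{lem:slab}(a), $u$ satisfies the hypotheses of
Lemma~\ref{lem:window}. On $\Win$ we have
$(s-p)^2/s=p/2+\frac34(s-2p)+O(\log^2p)$, so the first case of that lemma
applies. By \eqref{eq:stirling}, $2pf_p(T)\sim e^{-\eta/4}\rho_p$.

\emph{Step 1: minimaxity.} Let $\rho\ge(1+\varepsilon)\rho_p$, and choose
$\eta<0$ with $e^{-\eta/4}<1+\varepsilon$. By Lemma~\ref{lem:slab}(b,c),
$w(T)\ge\frac12$, and so $w\ge u$. We consider four ranges of $h$.

For $h\le-4$, \eqref{eq:excess} is nonpositive. For $-4\le h\le h_1$, it is
at most $h-G(h)+o(1)\le\eta+o(1)<0$. For $h_1\le h\le p/20$, we use that
$A$ is increasing and that $S$ is stochastically increasing in $h$. This
gives $E_\theta(A-2\gamma)\ge G(h_1)-9>p/20$, since $\bar\Phi(1)/2>0.07$.

It remains to treat $h\ge p/20$. On $2.01p\le s\le3p$,
Lemma~\ref{lem:slab}(a) gives $w\to1$ and
$$
2F=A-2\gamma-s+2p=p^2/s+o(p)\ge p/4 .
$$
Proposition~\ref{prop:onepoint} then gives $F>0$ for all $s\ge3p$. For
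$s<2.01p$ we have $2F\ge-p$. Hence
$$
2F\ge\psi(s):=\tfrac p4\One\{2.01p\le s\le3p\}-p\One\{s<2.01p\}.
$$
At $h=p/20$, $S/p\to2.05$ in probability, so $E_\theta\psi(S)>0$. The
function $\psi$ changes sign once, from negative to nonnegative, and the
noncentral chi-square family has a monotone likelihood ratio. Thus
$E_\theta\psi(S)>0$ for all $h\ge p/20$, and \eqref{eq:F} proves (i).

\emph{Step 2: failure of minimaxity.} Let $\rho\le(1-\varepsilon)\rho_p$,
and choose $\eta>0$ with $e^{-\eta/4}>1-\varepsilon$. Now
Lemma~\ref{lem:slab}(b,c) gives $w\le u$. At $h=h_*$, \eqref{eq:excess} is
at least $h_*-G(h_*)+o(1)=\eta+o(1)>0$. This proves (ii).

\emph{Step 3: risk at the origin.} We have $a=wa_1$, $dw=w(1-w)a_1\,dx$ and
$\pi_0g_0w=(1-w)\sum_{j\ge1}\pi_jg_j$. Therefore
$$
R(0,\hth)=\int2xa^2g_0\,dx=\frac1{\pi_0}\int\sum_j2j\pi_jg_j\ dw .
$$
If $\rho/\rho_p$ is bounded away from zero and infinity, then
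$\logit w(T_p)=O(1)$. So $w\le e^{-\sqrt p}$ at the left end of $\Win$, and
$w\to1$ at the right end. By Lemma~\ref{lem:slab}(b,c), $\Win$ contributes
$\rho\{1+o(1)\}$, and the region below it contributes $o(\rho)$. The region
above it contributes at most $E_0(S;\,S>\max\Win)=o(\rho_p)$, because
$f_p'/f_p\le-\frac14$ on $[2p,\infty)$. This proves (iii).

\emph{Step 4: a lower bound for all minimax estimators.} We use the
restricted Bayes argument of \citet{HL}. Fix $\eta>0$, and put
$T=T_p+\eta$ and $\lambda=p+h_*$. Let $Q$ be the uniform law on the sphere
$\norm\theta^2=\lambda$, and let $L(s)$ be the likelihood ratio of its
marginal against $N_p(0,I_p)$. The posterior mean under $Q$ is
$a_\lambda(s)d$, where
$$
a_\lambda=\frac{2L'}L=\sqrt{\frac\lambda s}\,
\frac{I_n(\sqrt{\lambda s})}{I_{n-1}(\sqrt{\lambda s})}
$$
and $I_n$ is the modified Bessel function. The ratio bounds of
\citet{Amos} give
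$$
\frac\lambda{n+\sqrt{n^2+\lambda s}}\le a_\lambda\le
\frac\lambda{n-1+\sqrt{(n-1)^2+\lambda s}} .
$$
On $\Win$, $a_\lambda$ is thus within $O(1/p)$ of the positive root of
$sa^2+pa=\lambda$. Expanding this root about $\frac12$ gives
$a_\lambda\to\frac12$ and
$$
sa_\lambda^2=\frac p2+\frac{3h_*}4+\frac{s-2p-h_*}{12}+O(\log^2p).
$$

Consider the prior that gives the origin and $Q$ weights in the ratio
$L(T):1$. Its Bayes rule is $\delta_T=u(S)a_\lambda(S)D$, where now
$u=L/\{L+L(T)\}$ and $(\logit u)'=a_\lambda/2\to\frac14$ on $\Win$. The
risk of $\delta_T$ is constant on the sphere. Conditioning on $D$ under
$Q$, and using $Sa_\lambda^2\le\lambda$ and the second case of
Lemma~\ref{lem:window}, we find that this constant is
$$
\lambda-E_\theta\{(2u-u^2)Sa_\lambda^2\}=p+h_*-G(h_*)+o(1)=p+\eta+o(1)>p .
$$
Any minimax $\delta$ therefore has smaller risk than $\delta_T$ on the
sphere. As $\delta_T$ is Bayes, $R(0,\delta)\ge R(0,\delta_T)$. By Fatou's
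lemma and \eqref{eq:stirling},
$$
R(0,\delta_T)=\int u^2sa_\lambda^2f_p\,ds
\ge\{1-o(1)\}\,\frac p2f_p(T)\int_\R\frac{e^{-t/4}\,dt}{(1+e^{-t/4})^2}
=\{1-o(1)\}\,e^{-\eta/4}\rho_p .
$$
Letting $\eta\downarrow0$ gives $\liminf\Rp/\rho_p\ge1$.

\emph{Step 5: attainment.} For the normal/Cauchy prior, $\rho$ is
continuous in $\tau$, with limits $0$ and $1$. Choose $\tau$ so that
$\rho=(1+\varepsilon)\rho_p$. By Steps 1 and 3, the posterior mean is
minimax and its risk at the origin is asymptotic to
$(1+\varepsilon)\rho_p$. Since $\varepsilon$ is arbitrary,
$\Rp\sim\rho_p$, which proves both theorems.
\end{proof}

\end{document}
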